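\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{An instance-optimal bound on prototype set size for condensed nearest neighbor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The number of prototypes kept by the condensed nearest neighbor (CNN) algorithm depends on the order in which it reads the training set. I determine the worst case over orders, for every training set in $\R^d$, up to a factor depending only on $d$. The answer is a count of grid cells that can be computed in quadratic time. I also give an upper bound that never exceeds Christiansen's perceptron bound or the covering bound of Dasgupta and So. On certain sets of $n$ points in dimension $O(\log n)$ the new bound is at most $4$, while both earlier bounds equal $n$.
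\end{abstract}

\section{Introduction}
A nearest neighbor (NN) classifier can often discard most of its training set and still label all of it correctly. Finding the smallest subset that does so is NP-hard \cite{Wilfong}. The oldest heuristic is Hart's condensed nearest neighbor (CNN) algorithm \cite{Hart}, which stores a point whenever the points already stored misclassify it.

Several upper bounds apply to the number of stored points. Christiansen \cite{Christiansen} showed that CNN is a multiclass perceptron for suitable feature functions, and obtained a bound $Q(T)$ by optimizing the perceptron mistake bound over those functions. Gottlieb, Kontorovich and Nisnevitch \cite{GKN} bounded the size of a condensed set by packing at the scale of the smallest distance between classes. Flores-Velazco and Mount \cite{FM} and Flores-Velazco \cite{Flores} bounded the output of relatives of CNN in terms of the number of nearest enemies. Dasgupta and So \cite{DS1,DS2} bounded the mistakes of the online NN rule by a covering number $N(T)$ that adapts to the local distance between classes, and their argument applies equally to CNN. They also showed that the rule can be made to err indefinitely when the classes are not separated. To my knowledge, none of these bounds was known to be close to the truth on every training set.

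Let $M(T)$ be the largest number of prototypes that CNN keeps on $T\subset\R^d$ under any order. In this paper I define a geometric quantity $U(T)$ and an easily computed cell count $W(T)$, and prove in Theorem \ref{thm:main} that
\[
M(T)\le U(T)\le Q(T)\le N(T)\le W(T)\le \Gamma_d\, M(T),
\]
where $\Gamma_d$ depends only on the dimension. So $U$ improves on the earlier bounds, and the improvement can be exponential in $d$. The last inequality, which takes most of the work, says that in fixed dimension no bound valid for all orders can do better by more than a constant factor on any training set. It also gives a constant-factor estimate of $Q(T)$ in quadratic time; the cost of such an estimate was raised as an obstacle in \cite{Christiansen}. Packing arguments alone cannot prove this inequality, since its analogue fails in metric spaces of bounded doubling dimension (Appendix \ref{sec:metric}). Orders that maximize a different statistic, the largest degree in the ordered nearest neighbor graph, are studied in \cite{Agoston}.

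\section{Condensed nearest neighbor}
Let $T\subset\R^d$ be a finite set in which each point $x$ has a class $c(x)$, and suppose at least two classes occur. Points of different classes are \textbf{enemies}, and $r(x)$ is the distance from $x$ to its nearest enemy. For nonempty $P\subseteq T$, let $C_P(x)$ be the class of the point of $P$ nearest to $x$. As in \cite{Christiansen}, I assume there are no ties: the distances from any training point to the others are distinct. The closed ball of radius $\sigma$ about $x$ is $B(x,\sigma)$. All constants hidden in $O(\cdot)$ are absolute.

CNN starts with $P=\emptyset$ and makes passes through $T$ in arbitrary order. It adds the current point $x$ to $P$ if $P$ is empty or $C_P(x)\ne c(x)$, and it stops after a pass that adds nothing.

A \textbf{mistake sequence} is a sequence of distinct training points in which every point after the first is an enemy of its nearest predecessor. The prototypes, listed as they are stored, form a mistake sequence. Conversely, if the first pass begins with a mistake sequence, then CNN stores all of it. So $M(T)$ is the length of the longest mistake sequence in $T$. I define $M(A)$ for $A\subseteq T$ in the same way, so that $M(A)\le M(T)$. Note that swapping the first two points of a mistake sequence gives another mistake sequence.

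\section{Perceptron and covering bounds}
I begin with the definitions of \cite{Christiansen}. Let $\phi$ map a point and a class to a vector in a Hilbert space. A vector $w$ is \textbf{restricted} for $P\subseteq T$ if
\[
w=\sum_{x\in P}\big(\phi(x,c(x))-\phi(x,o(x))\big)
\]
for some classes $o(x)\neq c(x)$. The function $\phi$ is \textbf{neighborly} if $\argmax_y w\cdot\phi(x,y)=C_P(x)$ for all nonempty $P\subseteq T$, all $w$ restricted for $P$, and all $x\in T$. It has \textbf{radius} at most $R$ and \textbf{margin} $\delta>0$ if there is a unit vector $w^*$ such that every $v=\phi(x,c(x))-\phi(x,y)$, with $x\in T$ and $y\neq c(x)$, satisfies $\|v\|\le R$ and $w^*\cdot v\ge\delta$. Let $Q(T)$ be the infimum of $R^2/\delta^2$ over neighborly $\phi$.

\begin{theorem}[Christiansen \cite{Christiansen}]
\label{thm:old}
Every finite $T$ has a neighborly feature function, and $M(T)\le Q(T)$.
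\end{theorem}

Following \cite{DS1}, call $A\subseteq T$ \textbf{mutually labeling} if $\|x-x'\|<r(x)$ for all $x,x'\in A$. Any $P$ that meets such a set classifies all of it correctly. Let $N(T)$ be the least number of mutually labeling sets that cover $T$.

An explicit cover comes from Whitney's decomposition \cite{Whitney}. For $x\in T$, let $k$ be the largest integer with $2^k\sqrt d\le r(x)$. The \textbf{cell} of $x$ is the cube $2^k(j+[0,1)^d)$, $j\in\mathbb Z^d$, that contains $x$. Let $W(T)$ be the number of distinct cells. It can be computed in $O(d|T|^2)$ operations.

The next lemma shows that the perceptron bound is the strongest of the three.

\begin{lemma}
\label{lem:chain}
$Q(T)\le N(T)\le W(T)$.
\end{lemma}
\begin{proof}
Two points $x,x'$ with the same cell satisfy $\|x-x'\|<2^k\sqrt d\le r(x)$. So $N(T)\le W(T)$.

Partition $T$ into $N=N(T)$ mutually labeling sets, and let $i(x)$ index the set containing $x$. Let $e_1,\dots,e_N$ be orthonormal, let $\phi_0$ be neighborly, and for $x\in T$ put
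\[
\phi(x,y)=\big(I(y=c(x))\,e_{i(x)},\ \varepsilon\phi_0(x,y)\big),
\]
where $I$ is the indicator function. For $w$ restricted for $P$, the first component contributes to $w\cdot\phi(x,y)$ only when $y=c(x)$ and $P$ meets the set containing $x$. In that case the contribution is positive and $C_P(x)=c(x)$. So $\phi$ is neighborly. The unit vector $N^{-1/2}(\sum_ie_i,0)$ gives margin $N^{-1/2}$, and the radius tends to $1$ as $\varepsilon\to0$.
\end{proof}

\section{A smaller upper bound on prototype set size}
Consider a rooted tree whose vertices are distinct training points and whose edges join enemies. Let $t(x)$ be the distance from $x$ to its parent, with $t=\infty$ at the root. I will call the tree \textbf{sparse} if
\[
\|x-x'\|\ge\min\{t(x),t(x')\}\qquad\text{for all distinct vertices }x,x'.
\]
Let $U(T)$ be the largest number of vertices in a sparse tree. Since $t(x)\ge r(x)$, the vertices satisfy $\|x-x'\|\ge\min\{r(x),r(x')\}$. This is all that the packing counts in \cite{GKN,Flores} use, so those counts bound $U(T)$ too. The comparison with $Q(T)$ adapts the usual proof of the perceptron bound \cite{Novikoff,Collins}.

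\begin{lemma}
\label{lem:tree}
$M(T)\le U(T)\le Q(T)$.
\end{lemma}
\begin{proof}
In a mistake sequence, make each point after the first a child of its nearest predecessor. If $x'$ precedes $x$, then $\|x-x'\|\ge t(x)$. So the tree is sparse, and $M(T)\le U(T)$.

Now take a sparse tree with $n$ vertices and a neighborly $\phi$ with radius at most $R$ and margin $\delta$. Let $o(x)$ be the class of the parent of $x$; at the root, let it be any class other than $c(x)$. Put $v_x=\phi(x,c(x))-\phi(x,o(x))$.

Assign each unordered pair of vertices to one of its members. An edge goes to the child, and any other pair goes to a member with the smaller $t$. Let $P_x$ be the set of $x'$ such that $\{x,x'\}$ is assigned to $x$, and let $w_x=\sum_{x'\in P_x}v_{x'}$. At the root $w_x=0$. For any other $x$, the set $P_x$ contains the parent of $x$ and no closer point, so $C_{P_x}(x)=o(x)$. Since $w_x$ is restricted for $P_x$, it follows that $w_x\cdot v_x\le0$. Thus
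\[
n^2\delta^2\le\Big\|\sum_xv_x\Big\|^2=\sum_x\|v_x\|^2+2\sum_xw_x\cdot v_x\le nR^2,
\]
and $n\le R^2/\delta^2$.
\end{proof}

The gap between the two bounds can be proportional to the size of the training set.

\begin{lemma}
\label{lem:gap}
For all large $d$ there is a two-class $T\subset\R^d$ with $|T|=2^{\Omega(d)}$, $U(T)\le4$, and $Q(T)=N(T)=W(T)=|T|$.
\end{lemma}
\begin{proof}
Take $\lfloor e^{(d-1)/64}\rfloor$ unit vectors $u_i\in\R^{d-1}$ with $|u_i\cdot u_j|<1/4$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Let $T$ consist of the red points $(u_i,0)$ and their blue partners $(u_i,1)$. The squared distance is $1$ between partners, lies in $(3/2,5/2)$ between points of one class, and exceeds $5/2$ otherwise. Perturb $T$ slightly to remove ties.

In a sparse tree, call a vertex long if it is the root or its parent is not its partner. Each pair of partners that meets the tree contains a long vertex. Sparseness allows only one long vertex per class. So $U(T)\le 4$.

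Let $\phi$ be neighborly and define $v_x$ as above, with $o(x)$ the other class. The point of $T\setminus\{x\}$ nearest to $x$ is an enemy, so $v_x\cdot\sum_{x'\ne x}v_{x'}\le0$. Summing over $x$ gives $|T|^2\delta^2\le\|\sum_xv_x\|^2\le|T|R^2$. So $Q(T)\ge|T|\ge W(T)$, and Lemma \ref{lem:chain} finishes the proof.
\end{proof}

\section{A matching lower bound on prototype set size}
The goal of this section is a mistake sequence of length proportional to $W(T)$. A pair of enemies offers a mistake unless the bisector of two stored points passes between them. The difficulty is that one bisector can protect many pairs, and that this can happen at each of an unbounded number of scales. However, pairs protected by a few bisectors lie along a few hyperplanes, and so present a problem of lower dimension. I will arrange to lose a constant factor once per dimension, however many scales there are.

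Let $K=100d$. Disjoint sets are \textbf{separated} if any two of them satisfy
\[
\dist(A,A')\ge K\max\{\diam A,\diam A'\}.
\]
A \textbf{dipole} is a set of two enemies, called its endpoints. Unit vectors are \textbf{transverse} if their pairwise inner products are at most $1/(2d)$ in absolute value. A family of dipoles is \textbf{$m$-flat} if there are $m$ hyperplanes with transverse unit normals, each of which meets the segment of every dipole. Every family is $0$-flat, and a single dipole is $m$-flat for all $m\le d$. A family is \textbf{$(m,J)$-poor} if it is a union of at most $J$ families that are $(m+1)$-flat. Otherwise it is \textbf{$(m,J)$-rich}.

\begin{lemma}
\label{lem:bisector}
Let $A_1,\dots,A_k\subseteq T$ be separated sets, each containing a dipole of an $m$-flat family $Z$.
\begin{enumerate}
\item[(a)] If $k\ge2$, then $m<d$.
\item[(b)] Let $P\subseteq\bigcup_iA_i$ be nonempty, with at most one point in each $A_i$ and mutual distances at least $s>0$. Let $Z'\subseteq Z$ be $(m,J)$-rich. Suppose the nearest neighbors in $P$ of the endpoints of $Z'$ lie in a ball of radius $\lambda s$, where $(2\lambda+1)^{2d}\le J$. Then $P$ misclassifies an endpoint of $Z'$.
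\end{enumerate}
\end{lemma}
\begin{proof}
Let $a\in A_i$ and $b\in A_j$ with $i\neq j$. Each of the $m$ hyperplanes meets the convex hulls of $A_i$ and $A_j$, so its unit normal $\nu$ satisfies
\[
|\nu\cdot(a-b)|\le\diam A_i+\diam A_j\le\|a-b\|/(2d).
\]
Thus the $m$ normals and the normal of the bisector of $a$ and $b$ are transverse. There cannot be $d+1$ transverse vectors in $\R^d$, because their Gram matrix would be strictly diagonally dominant and so nonsingular. This proves (a).

In (b), a comparison of volumes shows that at most $(2\lambda+1)^d$ points of $P$ lie in the ball. If both endpoints of a dipole are classified correctly, then their nearest neighbors differ, and the bisector of those neighbors meets the segment of the dipole. If this held throughout $Z'$, then sorting the dipoles by bisector would split $Z'$ into at most $J$ families that are $(m+1)$-flat.
\end{proof}

To keep the number of relevant bisectors bounded, I will store points from coarse scales to fine ones. In a sequence $p_1,p_2,\dots$, the \textbf{gap} of $p_i$ is its distance to $\{p_1,\dots,p_{i-1}\}$, and the \textbf{reach} of $p_i$ is
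\[
\max_{j\ge i}\ \dist(p_j,\{p_1,\dots,p_{i-1}\}).
\]
Both are infinite for $p_1$. Reach is at least gap, and it never increases along the sequence. A sequence is \textbf{$G$-graded} if each reach is at most $G$ times the corresponding gap. This is the familiar notion of an approximate farthest-first order \cite{Gonzalez,HM}.

\begin{lemma}
\label{lem:merge}
Let $\Pi$ be a mistake sequence, and let $A_1,\dots,A_k\subseteq T$ be disjoint sets such that $A_i$ contains exactly one point $p_i$ of $\Pi$. Suppose every point of $\Pi\cup\bigcup_jA_j$ outside $A_i$ is farther than $\diam A_i$ from $A_i$. Let $\Pi_i$ be a mistake sequence in $A_i$ starting at $p_i$. Then the points of $\Pi,\Pi_1,\dots,\Pi_k$ can be arranged into a mistake sequence with the same first point as $\Pi$. If the given sequences are $G$-graded, the new one is $2G$-graded.
\end{lemma}
\begin{proof}
Label each point with its reach in its own sequence, using $\Pi$ for the points $p_i$. Merge the sequences by nonincreasing label, keeping the order within each. The label of $p_i$ exceeds $\diam A_i$, and the other labels in $\Pi_i$ are at most $\diam A_i$. So $p_i$ comes before the rest of $\Pi_i$, and those other points keep their nearest predecessors. If a point of $\Pi$ follows a point of $\Pi_i\setminus\{p_i\}$, then it lies outside $A_i$ and its gap in $\Pi$ is at most $\diam A_i$. So the points of $\Pi$ also keep their nearest predecessors. The result is a mistake sequence with the same gaps.

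Just before a point with label $\tau$ is placed, all unplaced points have label at most $\tau$. So the unplaced points of $\Pi$ are within $\tau$ of placed points, as are those of any $\Pi_i$ for which $p_i$ is placed. If $p_i$ is unplaced, then $\diam A_i<\tau$, and all of $A_i$ is within $2\tau$ of a placed point. So each reach at most doubles.
\end{proof}

I first treat separated dipoles with nonnegative weights. A sequence of endpoints of distinct dipoles \textbf{collects} the total weight of those dipoles. Let $\mathcal S_m(\alpha,G)$ be the following statement: for every nonempty, separated, $m$-flat family of weighted dipoles, some $G$-graded mistake sequence of endpoints of distinct dipoles collects at least a fraction $\alpha$ of the weight.

The next two proofs use the same way of dividing a family. Let $\rho$ be a function on $\R^d$ with $\rho(y)\ge K\diam z$ whenever $y$ is an endpoint of a dipole $z$ of the family. Choose an endpoint $y_z$ of each $z$. The \textbf{scale} of $z$ is the power of two $\sigma$ with $\sigma/2<\rho(y_z)\le\sigma$. Put dipoles in the same \textbf{group} if they have the same scale $\sigma$ and their chosen endpoints lie in the same cube of the grid of side $\sigma/(100\sqrt d)$. Call one of the chosen endpoints in each group its \textbf{center}. A group with scale $\sigma$ and center $y$ lies in $B(y,\sigma/50)$.

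\begin{lemma}
\label{lem:star}
Suppose $\mathcal S_m(\alpha,G)$ holds with $G\ge2$. Let the weighted family $Z$ be a union of $J$ families that are $m$-flat, and let $p\in T$ be such that $\{p\}$ and the dipoles of $Z$ are separated. Then some $4G$-graded mistake sequence starts at $p$, continues with endpoints of distinct dipoles of $Z$, and collects a fraction $(2d)^{-O(d)}\alpha/J$ of the weight.
\end{lemma}
\begin{proof}
Form groups using $\rho(y)=\|y-p\|$, and split each group into at most $J$ pieces that are $m$-flat. Each scale has at most $J(200\sqrt d+2)^d$ pieces; keep the heaviest. Then keep only the scales in the heaviest residue class of $\log_2\sigma$ modulo $3$. A fraction $(2d)^{-O(d)}/J$ of the weight remains.

Apply $\mathcal S_m(\alpha,G)$ to each remaining piece. Each resulting sequence can be made to start at an enemy of $p$, by swapping its first two points or, if it has only one point, by using the other endpoint. A swap changes only the second reach, and by at most the second gap. So these sequences are $(G+1)$-graded.

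Let $\Pi$ consist of $p$ followed by their first points in order of decreasing scale. A piece of scale $\sigma$ has diameter at most $0.04\sigma$, and its points are between $0.48\sigma$ and $1.02\sigma$ from $p$. Since scales differ by a factor of at least $8$, it is more than $2\sigma$ from pieces of larger scale and more than $0.3\sigma$ from pieces of smaller scale. So $p$ is the nearest predecessor of every other point of $\Pi$, and $\Pi$ is a $3$-graded mistake sequence. Lemma \ref{lem:merge} now applies, and $2(G+1)\le4G$.
\end{proof}

\begin{lemma}
\label{lem:weighted}
Let $G=2^{22}8^d$. There is an $\alpha=2^{-O(d^2\log 2d)}$, $\alpha\le1$, with the following property. Let $Z$ be a weighted family of dipoles and $p\in T$, with $\{p\}$ and the dipoles separated. Then some $G$-graded mistake sequence starts at $p$, continues with endpoints of distinct dipoles of $Z$, and collects at least a fraction $\alpha$ of the weight.
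\end{lemma}
\begin{proof}
I will prove $\mathcal S_m(\alpha_m,G_m)$ for $m=d,d-1,\dots,0$, where
\[
G_m=2^{20}8^{d-m},\qquad \alpha_d=1,\qquad \alpha_m=(2d)^{-O(d)}\alpha_{m+1}.
\]
The lemma then follows from Lemma \ref{lem:star} with $m=0$ and $J=1$. For $m=d$ the family has just one dipole, by Lemma \ref{lem:bisector}(a), and the statement is trivial.

Let $m<d$ and let $Z$ be separated and $m$-flat. In this proof, rich and poor refer to $(m,J)$ with $J=2^{40d}$. If $Z$ is poor, apply $\mathcal S_{m+1}$ to the heaviest of its $J$ parts. So suppose $Z$ is rich. Let $\rho(y)$ be the least radius such that the dipoles contained in $B(y,\rho(y))$ form a rich family. Then
\begin{equation}
\label{eqn:lip}
|\rho(y)-\rho(y')|\le\|y-y'\|.
\end{equation}
A rich family has at least two dipoles, so $\rho(y)\ge K\diam z$ for each endpoint $y$ of $z\in Z$. Form groups using $\rho$. Every group is poor, since it lies in a ball $B(y,\sigma/50)$ with $\sigma/50<\rho(y)$.

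Let $\Lambda=2^{11}$. Color each group by $\log_2\sigma$ modulo $11$ and by the integer coordinates of its cube modulo $\lceil10^4\sqrt d\rceil+1$. From now on, consider only the groups of the heaviest color. They carry a fraction $(2d)^{-O(d)}$ of the weight, their scales differ by powers of $\Lambda$, and centers of the same scale $\sigma$ are at least $100\sigma$ apart. Dipoles of other colors remain available for making mistakes.

\emph{Reaching every group.} I build a mistake sequence $P$ of endpoints of distinct dipoles, starting from any one endpoint. The construction has rounds $\sigma=\sigma_0,\sigma_0/\Lambda,\sigma_0/\Lambda^2,\dots$, which run through all the scales. The following conditions will hold when round $\sigma$ begins, and they hold initially if $\sigma_0$ is large.
\begin{enumerate}
\item[(i)] The points of $P$ are at least $100\sigma$ apart.
\item[(ii)] Every center of scale at most $\sigma$ is within $10\Lambda\sigma$ of $P$.
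\end{enumerate}
To \emph{visit} a center $y$ in round $\sigma$ means this: if $\dist(y,P)>10\sigma$, append a misclassified endpoint of a dipole contained in $B(y,\sigma)$. The round has two steps.
\begin{enumerate}
\item Take the centers $y$ of scale $\sigma$ one at a time. Visit $y$. Then, if $\dist(y,P)>\sigma/10$, append a misclassified endpoint from the group of $y$. Let $p_y$ be the point of $P$ now nearest to $y$.
\item Visit each center of smaller scale.
\end{enumerate}
Each appended point is more than $0.08\sigma$ from the current $P$, and its dipole has no endpoint in $P$. So the points of $P$ stay $0.08\sigma$ apart. As $0.08\sigma\ge100\sigma/\Lambda$, condition (i) holds for the next round, and step 2 ensures (ii).

I must check that the misclassified endpoints exist. In a visit, the dipoles in $B(y,\sigma)$ form a rich family, because $\rho(y)\le\sigma$. By (ii), the nearest neighbors of their endpoints lie in $B(y,(10\Lambda+2)\sigma)$. So Lemma \ref{lem:bisector}(b) applies, with the dipoles of $Z$ as the sets $A_i$, with $s=0.08\sigma$, and with $2\lambda+1=250\Lambda+51<2^{20}$.

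In step 1, points appended for other centers of scale $\sigma$ are at least $99\sigma$ from $y$. So after the visit to $y$, there is a $q\in P$ of one of two kinds. If the visit appended $q$, then $q$ is within $\sigma$ of $y$ and the rest of $P$ is farther than $10\sigma$. If it appended nothing, then $q$ is within $10\sigma$ of $y$ and, by (i), the rest of $P$ is at least $90\sigma$ from $y$. Either way, $q$ is the nearest neighbor of every endpoint in the group. So each dipole in the group has a misclassified endpoint.

Let $\Pi$ be the final sequence. A point appended in round $\sigma$ has gap at least $0.08\sigma$. It and all later points lie within $\sigma$ of centers of scale at most $\sigma$, so by (ii) its reach is at most $(10\Lambda+1)\sigma$. Thus $\Pi$ is $2^{20}$-graded.

\emph{Working inside the groups.} For a center $y$ of scale $\sigma$, let $A_y\subseteq B(y,\sigma/10)$ consist of $p_y$ and the endpoints of its group. I claim these sets satisfy the hypotheses of Lemma \ref{lem:merge}.

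First consider the other points present in $P$ when $p_y$ is defined. If $p_y=q$, they are farther than $10\sigma$ from $y$. Otherwise $A_y\subseteq B(y,\sigma/50)$, so $\diam A_y\le0.04\sigma$, and they are more than $0.08\sigma$ from $A_y$. Next, points appended later in the same round are more than $8\sigma$ from $y$, as are the other sets $A_{y'}$ of scale $\sigma$. Finally, points from later rounds and sets of smaller scale lie within $\sigma/\Lambda$ of centers $y'$ with $\rho(y')\le\sigma/\Lambda$. By (\ref{eqn:lip}) they are at least $\sigma/2-2\sigma/\Lambda>0.4\sigma$ from $y$, and so more than $0.3\sigma$ from $A_y$. Every set $A_{y'}$ of scale at most $\sigma$ has diameter at most $0.2\sigma$, so the claim follows.

If $p_y$ belongs to a dipole in the group of $y$, that dipole is already collected. The other dipoles of the group form a poor family separated from $\{p_y\}$. Apply Lemma \ref{lem:star} to them, using $\mathcal S_{m+1}$. This gives a $4G_{m+1}$-graded mistake sequence in $A_y$ that starts at $p_y$ and collects a fraction $(2d)^{-O(d)}\alpha_{m+1}/J$ of the weight of the group. Lemma \ref{lem:merge} merges these sequences with $\Pi$. The result is $8G_{m+1}$-graded and uses each dipole at most once, which proves $\mathcal S_m(\alpha_m,G_m)$.
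\end{proof}

Fix $\alpha$ and $G$ as in Lemma \ref{lem:weighted}, and let $J^*=(6G+1)^{2d}=2^{O(d^2)}$. If the training set consists of nested clusters, using Lemma \ref{lem:weighted} alone would lose a factor $\alpha$ at each level of nesting. The remedy is that every rich cluster missed by a graded sequence can be entered without disturbing that sequence.

\begin{lemma}
\label{lem:insert}
Let $A_1,\dots,A_k\subseteq T$ be separated sets, each containing a dipole of an $m$-flat family $Z$. Call $A_i$ rich if the dipoles of $Z$ that it contains are $(m,J^*)$-rich. Let $\Pi$ be a nonempty $G$-graded mistake sequence in $\bigcup_iA_i$ with at most one point in each $A_i$. Then one endpoint of $Z$ from each rich set missed by $\Pi$ can be inserted, after the first point of $\Pi$, so that the result is a mistake sequence.
\end{lemma}
\begin{proof}
Gaps and reaches in this proof refer to the original $\Pi$. Among the rich sets missed by the current sequence, choose $A_i$ with the largest distance $\Delta$ to the whole of that sequence. The successive values of $\Delta$ do not increase, and $\diam A_i\le\Delta/K$. Let $P$ consist of the points of $\Pi$ with reach at least $\Delta$, together with all points inserted so far. I will place the new point immediately after $P$. Since the earlier insertions followed the same rule, $P$ is an initial segment of the current sequence.

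The points of $P$ are at least $\Delta/G$ apart, because $\Pi$ is $G$-graded and each earlier insertion was at least $\Delta$ from the sequence it joined. Every point of $\Pi$ is within $\Delta$ of $P$, so some $u\in A_i$ is within $2\Delta$ of $P$. The nearest neighbors in $P$ of all points of $A_i$ therefore lie in $B(u,3\Delta)$. By Lemma \ref{lem:bisector}(b) with $\lambda=3G$, some endpoint in $A_i$ is misclassified by $P$. Insert it. The points that follow it have gaps less than $\Delta$ and are at least $\Delta$ from $A_i$, so their nearest predecessors do not change.
\end{proof}

Now I make the nesting precise. A \textbf{hierarchy} is a subset of $T$ together with a way of building it by the following rules.
\begin{enumerate}
\item[(H1)] A dipole is a hierarchy.
\item[(H2)] If $A$ is a hierarchy and $\dist(x,A)>\diam A$, then $A\cup\{x\}$ is a hierarchy. I call $x$ a \textbf{satellite}, and say that it lies \textbf{over} each point of $A$.
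\item[(H3)] A union of two or more separated hierarchies is a hierarchy.
\end{enumerate}
The dipoles and endpoints of a hierarchy are those introduced by (H1). Its \textbf{size} $s(A)$ is the number of its dipoles plus the number of its satellites. Every training set contains a hierarchy of size $(2d)^{-O(d)}W(T)$; see Lemma \ref{lem:exists} in Appendix \ref{sec:appdx}.

\begin{lemma}
\label{lem:hierarchy}
Every hierarchy $A$ satisfies $M(A)\ge 2^{-O(d^3\log 2d)}s(A)$.
\end{lemma}
\begin{proof}
Let $\beta_d=1/2$ and $\beta_m=\alpha\beta_{m+1}/J^*$, so that $\beta_0=2^{-O(d^3\log2d)}$. For an endpoint $p$, let $h_p(A)$ be one more than the number of satellites over $p$, and let $e_p(A)$ count the satellites over $p$ that are enemies of $p$. I claim that if the dipoles of $A$ are $m$-flat, then every endpoint $p$ starts a mistake sequence in $A$ of length at least
\begin{equation}
\label{eqn:any}
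1+e_p(A)+\beta_m\big(s(A)-h_p(A)\big).
\end{equation}
The claim has the following consequence. Let $h(A)=\max_ph_p(A)$, and take a dipole at which the maximum is attained. Each satellite over it is an enemy of at least one of its endpoints, so one endpoint has $1+e_p(A)\ge h(A)/2$. Thus
\begin{equation}
\label{eqn:best}
M(A)\ge h(A)/2+\beta_m\big(s(A)-h(A)\big)\ge\beta_ms(A).
\end{equation}
The case $m=0$ is the lemma.

I prove the claim by downward induction on $m$ and, for fixed $m$, by induction on the construction of $A$. In case (H1), the sequence consisting of $p$ suffices. In case (H2), $s-h_p$ does not change. If the new satellite is an enemy of $p$, insert it directly after $p$ in the sequence given by induction. It is too far away to be the nearest predecessor of a later point, so the length and $e_p$ both grow by one. Otherwise leave the sequence as it is.

In case (H3), let $A=A_1\cup\dots\cup A_k$ with $p\in A_1$, and write $s_i=s(A_i)$. By Lemma \ref{lem:bisector}(a), $m<d$. For $i\ge2$, call $A_i$ rich or poor according to whether its dipoles are $(m,J^*)$-rich or $(m,J^*)$-poor. Put $\ell_i=h(A_i)$ if $A_i$ is rich and $\ell_i=s_i$ if it is poor. This number measures what can be lost if we do not control the first point stored in $A_i$. When we do control it, we have
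\begin{equation}
\label{eqn:bonus}
M(A_i)\ge\beta_m(s_i-\ell_i)+\frac{\beta_{m+1}}{J^*}\,\ell_i.
\end{equation}
For rich $A_i$ this follows from (\ref{eqn:best}). For poor $A_i$, split its dipoles into at most $J^*$ nonempty $(m+1)$-flat families. Each family, together with the satellites over its endpoints, is a hierarchy, since the distance conditions in (H2) and (H3) pass to subsets. The sizes of these hierarchies sum to at least $s_i$. Applying (\ref{eqn:best}) with $m+1$ to the largest gives (\ref{eqn:bonus}).

For $i\ge2$, the first two points of a longest mistake sequence in $A_i$ form a dipole $z_i$, which need not be a dipole of the hierarchy. Give it weight $\ell_i$. Lemma \ref{lem:weighted} provides a $G$-graded mistake sequence that starts at $p$ and uses one endpoint of $z_i$ for each $i$ in a set $F$, where $\sum_{i\in F}\ell_i\ge\alpha\sum_{i\ge2}\ell_i$. Apply Lemma \ref{lem:insert}, with $Z$ the dipoles of $A$, to insert an endpoint of every rich $A_i$ with $i\notin F$.

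Now use Lemma \ref{lem:merge} to continue the sequence inside each $A_i$ that it meets. Inside $A_1$, use the claim. For $i\in F$ we obtain $M(A_i)$ points, swapping the first two if necessary. For rich $A_i$ with $i\notin F$, the claim gives at least $\beta_m(s_i-\ell_i)$ points. For poor $A_i$ with $i\notin F$, that quantity is zero. By (\ref{eqn:bonus}), the number of points outside $A_1$ is at least
\[
\beta_m\sum_{i\ge2}(s_i-\ell_i)+\frac{\alpha\beta_{m+1}}{J^*}\sum_{i\ge2}\ell_i=\beta_m\sum_{i\ge2}s_i.
\]
Since $e_p$ and $h_p$ are the same in $A$ as in $A_1$, adding the points in $A_1$ gives (\ref{eqn:any}).
\end{proof}

The main result collects these lemmas.

\begin{theorem}
\label{thm:main}
For each $d\ge1$ there is a constant $\Gamma_d=2^{O(d^3\log 2d)}$ such that every finite training set $T\subset\R^d$, with no ties and at least two classes, satisfies
\[
M(T)\le U(T)\le Q(T)\le N(T)\le W(T)\le\Gamma_d\,M(T).
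\]
In particular, CNN keeps at most $U(T)$ prototypes under every order, and at least $W(T)/\Gamma_d$ under some order. The ratio $Q(T)/U(T)$ can be $2^{\Omega(d)}$, so $\Gamma_d$ must grow at least exponentially.
\end{theorem}
\begin{proof}
The first four inequalities are Lemmas \ref{lem:chain} and \ref{lem:tree}. For the fifth, apply Lemma \ref{lem:hierarchy} to the hierarchy given by Lemma \ref{lem:exists}. The statement about the ratio is Lemma \ref{lem:gap}.
\end{proof}

\section{Conclusion}
Theorem \ref{thm:main} replaces the perceptron bound by one that is never larger and is sometimes much smaller. In fixed dimension, it shows that the worst-case size of the prototype set is $\Theta(W(T))$ on every training set, with constants that do not depend on the number of points, the number of classes, or the distance between classes. A mistake sequence also defeats the online NN rule that stores every point, so the covering bound of \cite{DS1} is tight for that rule in the same sense.

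The theorem has two limitations. The constant $\Gamma_d$ is far too large for numerical use, and I do not know whether it can be reduced to $2^{O(d)}$. Also, the lower bound concerns the worst order, and CNN may keep fewer points under a random one.

\appendix

\section{Large hierarchies}
\label{sec:appdx}
Here I construct the hierarchy used in Theorem \ref{thm:main}. The idea is to choose dipoles greedily and observe that, apart from a bounded number of cells per dipole, each cell sees the nearby dipoles as one small cluster. This kind of count is standard in proofs that hierarchical decompositions of point sets have linear size \cite{CK,HM}.

\begin{lemma}
\label{lem:exists}
$T$ contains a hierarchy of size at least $(2d)^{-O(d)}W(T)$.
\end{lemma}
\begin{proof}
For each cell, choose one point having that cell, and call it a representative. The cell of $x$ has side between $r(x)/(2\sqrt d)$ and $r(x)/\sqrt d$. Counting grid cubes therefore gives the following fact, for any $u\in\R^d$, $\tau>0$ and $\lambda\ge2$.
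\begin{enumerate}
\item[$(*)$] At most $(d\lambda)^{O(d)}$ representatives $x$ satisfy both $\tau/\lambda\le r(x)\le\lambda\tau$ and $\|x-u\|\le\lambda\tau$.
\end{enumerate}

\emph{Choosing the dipoles.} Go through all dipoles of $T$ in order of increasing diameter, and keep $z$ if it is at least $2K\diam z$ from every dipole kept so far. Let $E$ be the set of endpoints of kept dipoles. For any $x\in T$, the dipole formed by $x$ and its nearest enemy is either kept or is within $2Kr(x)$ of a kept dipole of diameter at most $r(x)$. So some kept dipole $z(x)$ lies in $B(x,3Kr(x))$.

\emph{Choosing the satellites.} Let $L=32K^2$ and $E(x)=E\cap B(x,Lr(x))$. Call a representative $x$ good if $\diam E(x)\le r(x)/L$, and bad otherwise.

To count the bad ones, order $E$ so that each point is as far as possible from its predecessors. Let $g(e)$ be the gap of $e$, which now equals its reach. Let $x$ be bad and put $\varepsilon=r(x)/(3L)$. Every point of $E$ is within $\varepsilon$ of a point with gap greater than $\varepsilon$. Since $E(x)$ has two points more than $3\varepsilon$ apart, two distinct points with gap greater than $\varepsilon$ lie in $B(x,Lr(x)+\varepsilon)$. Charge $x$ to the later one, $e$. Then
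\[
r(x)/(3L)<g(e)\le3Lr(x),\qquad\|x-e\|\le2Lr(x)\le6L^2g(e).
\]
By $(*)$, each $e$ is charged at most $(2d)^{O(d)}$ times. So there are at most $(2d)^{O(d)}|E|$ bad representatives.

Say that good representatives $x\neq x'$ conflict if $r(x)/L\le r(x')\le Lr(x)$ and $\|x-x'\|\le L\max\{r(x),r(x')\}$. By $(*)$, each has at most $(2d)^{O(d)}$ conflicts. So a maximal conflict-free set $X$ of good representatives satisfies
\begin{equation}
\label{eqn:count}
|E|/2+|X|\ge(2d)^{-O(d)}W(T).
\end{equation}
For $x\in X$, the set $E(x)$ contains $z(x)$, and so contains an enemy of $x$. Since $x$ is good, all of $E(x)$ is at least $r(x)/2$ from $x$. In particular $X$ and $E$ are disjoint. Let $S=E\cup X$.

\emph{Isolated sets.} Call $A\subseteq S$ isolated if $\dist(A,S\setminus A)\ge K\diam A$. The set $S$ itself counts as isolated.

Every kept dipole $z$ is isolated. Its distance to other kept dipoles is large enough by construction, so let $p\in z$ and $x\in X$. If $p\in E(x)$, then either $z=z(x)$ or $2K\diam z\le\dist(p,z(x))$. In both cases $\diam z\le\diam E(x)\le r(x)/L$, while $\|x-p\|\ge r(x)/2$. If $p\notin E(x)$, then $z\ne z(x)$ and
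\[
2K\diam z\le\dist(p,z(x))\le\|x-p\|+3Kr(x)\le2\|x-p\|.
\]

Next fix $x\in X$, write $r=r(x)$, and choose $e\in z(x)$. Then $r/2\le\|x-e\|\le3Kr$. I claim every $u\in S\setminus\{x\}$ satisfies
\begin{equation}
\label{eqn:dichotomy}
\|u-e\|\le r/(8K)\qquad\text{or}\qquad\|u-e\|\ge Lr/2.
\end{equation}
There are four cases.
\begin{itemize}
\item If $u\in E$, then $\|u-e\|\le r/L$ or $\|u-e\|\ge(L-3K)r$, because $x$ is good.
\item If $u\in X$ and $r(u)<r/L$, then $u$ is within $3Kr/L$ of $E$. The first case and $4K/L=1/(8K)$ give (\ref{eqn:dichotomy}).
\item If $u\in X$ and $r(u)>Lr$, then $\|u-e\|\ge Lr-r/L$, because $z(x)$ contains an enemy of $u$.
\item For any other $u\in X$, the absence of a conflict gives $\|u-e\|\ge(L-3K)r$.
\end{itemize}
Let $D(x)=S\cap B(e,r/(8K))$, which contains $z(x)$, and let $D^+(x)=D(x)\cup\{x\}$. The set $D(x)$ has diameter at most $r/(4K)$ and is at least $r/4$ from the rest of $S$. The set $D^+(x)$ has diameter at most $4Kr$ and is at least $Lr/2-3Kr\ge4K^2r$ from the rest of $S$. So both are isolated.

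\emph{Assembling the hierarchy.} Two isolated sets that meet are nested. Otherwise we could take $u\in A\cap A'$, $v\in A\setminus A'$ and $v'\in A'\setminus A$, and obtain $\|u-v\|\ge K\|u-v'\|\ge K^2\|u-v\|$.

Call $S$, the kept dipoles, and the sets $D(x)$ and $D^+(x)$ nodes. Each node is isolated and has at least two points. I show by induction on cardinality that each node $A$ is a hierarchy whose dipoles are the kept dipoles in $A$ and whose satellites are the points of $A\cap X$. If $A$ is a kept dipole, use (H1). If $A=D^+(x)$ for some $x$, use (H2).

Otherwise every point of $A$ lies in a node properly contained in $A$. For a point of $E$, this node is its dipole. For $x\in X$ it is $D^+(x)$. Indeed, if $x\in A\subseteq D^+(x)$, then $A$ meets $D(x)$ without being contained in it, so $A$ contains $D(x)$ and equals $D^+(x)$, which was excluded. The maximal nodes properly contained in $A$ therefore partition $A$. They are separated because they are isolated, so (H3) applies.

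Thus $S$ is a hierarchy of size $|E|/2+|X|$, and (\ref{eqn:count}) completes the proof.
\end{proof}

\section{Doubling metrics}
\label{sec:metric}
The definitions of $M$ and $N$ make sense in any metric space. The following example shows that bounded doubling dimension does not keep their ratio bounded.

Let $T=\{1,2,3\}^h\times\{0,1\}$, where the last coordinate is the class, and let $0<\varepsilon<2^{-h}$. Define the distance between $(u,c)$ and $(u',c')$ to be $2^{-j}I(u\ne u')+\varepsilon I(c\neq c')$, where $j$ is the length of the longest common prefix of $u$ and $u'$. The doubling dimension is bounded independently of $h$. Ties occur only between points of the same class, so they do not affect classification. Every mutually labeling set has at most one point, so $N(T)=2\cdot3^h$.

Call the points with a given prefix a block. In a mistake sequence, the first two points in any block are enemies, since the first is the nearest predecessor of the second. Once both are stored, any of the three sub-blocks that is still empty is classified correctly, and stays empty. So the sequence enters at most two sub-blocks of each block, and $M(T)\le2\cdot2^h$.

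\end{document}
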